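# Hierarchical Dirichlet model for multivariate extremes: a log-concave posterior in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremal dependence between $d$ variables is described by an angular measure, that is, a probability on the unit simplex with a prescribed mean. A non-parametric prior on discrete angular measures is introduced. It satisfies the mean constraint exactly, has full weak support and is stable under extraction of sub-vectors. For any $n$ observations in the open simplex, the posterior has an explicit form. Under a condition on the hyper-parameters that involves neither $n$ nor $d$, it reduces to a log-concave density in at most $2n$ variables. A hit-and-run chain then samples it in a number of steps polynomial in $n$, $d$ and the absolute logarithm of the smallest data coordinate. A Bernstein–von Mises theorem is proved with a finite-sample error bound, which is sharp up to a logarithm for well-conditioned, nearly centered data. For independent data with known margins, and under non-degeneracy and bias conditions, credible sets have the nominal asymptotic coverage. This holds for bands around the stable tail dependence function in fixed dimension, and for intervals around well-conditioned functionals when $d\log n=o(\sqrt n)$.

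*Keywords:* multivariate extremes, moment constraint, hierarchical Dirichlet process, log-concave sampling, Bernstein–von Mises theorem

## 1. Introduction

Assessing the risk that several variables are large together requires an estimate of their angular measure and a statement of its uncertainty. This measure may be any probability on the unit simplex whose mean is the centroid. A Bayesian analysis thus needs a prior on an infinite-dimensional set defined by a moment constraint, together with a way to compute the posterior.

On the frequentist side, the constraint was enforced in the bivariate case by Einmahl and Segers (2009) through empirical likelihood, and by de Carvalho et al. (2013) through Euclidean likelihood. Guillotte et al. (2011) built a non-parametric prior, also for two variables. For general $d$, Boldi and Davison (2007) proposed mixtures of Dirichlet densities. Sabourin and Naveau (2014) re-parametrized these mixtures so that the constraint holds automatically. They proved weak consistency under a Kullback–Leibler condition and ergodicity of a reversible-jump sampler, which they ran up to dimension five. Bernstein polynomial priors were studied by Hanson et al. (2017) and by Padoan and Rizzelli (2022), who obtained consistency for block maxima in any fixed dimension.

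Two questions motivate the work of Sabourin and Naveau. Can the posterior be computed as the dimension increases? Do its credible sets provide confidence statements? To our knowledge, no non-parametric prior on angular measures has been shown to have a posterior computable in time polynomial in $n$ and $d$, and the Bayesian works above contain no coverage result. Mixtures are a difficult setting for the first question. For instance, the polynomial bound of Mou et al. (2019) concerns a power posterior for a symmetric two-component Gaussian mixture.

We answer both questions by changing the prior. The angular measure is taken to be that of a max-linear model whose loadings follow a hierarchical Dirichlet process (section 3). For every sample in the open simplex, the posterior is explicit. The main finding is that, under condition (4) on the hyper-parameters, it is governed by a density that is *jointly log-concave in the two levels of the hierarchy*. Polynomial mixing of hit-and-run follows (section 4). We also obtain concentration without a Kullback–Leibler condition (section 3.3) and a non-asymptotic Gaussian approximation for well-conditioned, nearly centered data (section 5). Coverage is deduced for independent data with known margins, under the non-degeneracy and bias conditions stated there. Limitations are discussed in section 6, and the proofs are in the appendices.

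Several ingredients come from elsewhere. The hierarchical Dirichlet process is due to Teh et al. (2006). Dirichlet weights restricted by moment conditions were used by Lazar et al. (2008), who sample a polytope of weights carried by the observations, and by Bornn et al. (2019), who work with a finite support. These are the closest constructions. In contrast with them, our posterior comes from a proper prior with full support, and it exists even when the centroid lies outside the convex hull of the data. Lemma 1 uses the maximum entropy idea of Barvinok and Hartigan (2010). Stein's method has been applied to other semi-parametric posteriors by Rosa (2026). Without the constraint, Gaussian limits for Dirichlet process posteriors go back to Lo (1983).

## 2. Background and notations

### 2.1. Multivariate extremes and angular measure

Let $d\ge2$. Write $\mathbf S_d$ for the unit simplex of $\mathbb R^d$, $\mathbf S_d^\circ$ for the set of its points with positive coordinates, $e_1,\dots,e_d$ for its vertices and $u=(1/d,\dots,1/d)$. Integrals are written $Hg=\int g\,dH$, and $w$ also stands for the identity map of $\mathbf S_d$. The Euclidean norm is $|\cdot|$, and $\|g\|_\infty$ is the supremum of $|g|$ over $\mathbf S_d$.

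Let $X$ be a regularly varying random vector with unit Fréchet margins. Its angle $X/\|X\|_1$ lies in $\mathbf S_d^\circ$. Given that $\|X\|_1$ exceeds a threshold tending to infinity, the law of the angle converges weakly to a probability $H$ on $\mathbf S_d$ with
$$Hw=u \tag{1}$$
(Resnick, 1987). Any probability satisfying (1) is called an *angular measure*. It is determined by its stable tail dependence function
$$\ell_H(x)=Hg_x,\qquad g_x(w)=d\max_j x_jw_j,\qquad x\in[0,\infty)^d .$$

The data are $n\ge2$ points $w_1,\dots,w_n$ of $\mathbf S_d^\circ$, with empirical measure $P_n$. Their distinct values are $v_1,\dots,v_k$, with multiplicities $n_1,\dots,n_k$ and coordinates $v_{ij}$. The likelihood treats the data as an i.i.d. sample from $H$. Propositions 2 to 6 concern a fixed data set and make no assumption on how it was generated.

### 2.2. Max-linear form of the constraint

Let $a=(a_{j,m})_{1\le j\le d,\ m\ge0}$ be a positive array with summable rows, and let $a_m\in\mathbb R^d$ be its $m$th column. Put
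$$\mathcal H[a]=\frac1d\Big\{\sum_{j=1}^d a_{j,0}\,\delta_{e_j}+\sum_{m\ge1}\|a_m\|_1\,\delta_{a_m/\|a_m\|_1}\Big\}. \tag{2}$$
The first moment of $\mathcal H[a]$ is the vector of row sums divided by $d$. Hence $\mathcal H[a]$ is an angular measure exactly when every row sums to one. In that case
$$\ell_{\mathcal H[a]}(x)=\sum_j a_{j,0}x_j+\sum_{m\ge1}\max_j a_{j,m}x_j . \tag{3}$$
This is a max-linear model (see, e.g., Einmahl et al., 2012) with one private factor per variable and infinitely many shared factors.

## 3. Hierarchical Dirichlet model

### 3.1. Prior definition

Let $\alpha,\beta,\gamma>0$. An array with law $\mathcal A(\alpha,\beta,\gamma)$ is generated as follows.

- Draw independent $\mathrm{Beta}(1,\gamma)$ variables $U_m$, and set $t_m=\alpha U_m\prod_{l<m}(1-U_l)$ for $m\ge1$.
- Given these, draw the $d$ rows independently from the Dirichlet law with parameters $(\beta,t_1,t_2,\dots)$. Each row is thus a normalized sequence of independent Gamma variables with these shapes.

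The prior $\Pi^{(d)}$ is the law of $\mathcal H[a]$.

**Proposition 1.** *The prior $\Pi^{(d)}$ is carried by the angular measures and charges every weak neighborhood of each of them. It is invariant under permutations of the variables. The angular measure that it induces for any $d'\ge2$ of the variables has law $\Pi^{(d')}$.*

The last property means that prior beliefs about a pair of variables do not depend on how many other variables are included in the study.

From now on we assume
$$\gamma\ge1,\qquad \beta\ge1+\alpha(1+\alpha). \tag{4}$$
One may take $(\alpha,\beta,\gamma)=(1,3,1)$ in every dimension. The letter $C$ denotes constants that depend only on $(\alpha,\beta,\gamma)$ and may change from line to line.

### 3.2. Posterior distribution

For $t,r\in\mathbb R^k$, set
$$t_0=\alpha-\sum_{i=1}^kt_i,\qquad s_j=1-\sum_{i=1}^kr_iv_{ij}\quad(1\le j\le d).$$
Let $\Omega$ be the bounded, non-empty, open polytope on which $t_0$ and all the $t_i,r_i,s_j$ are positive. Define $F=0$ outside $\Omega$ and, on $\Omega$,
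$$F(t,r)=t_0^{\gamma-1}\ \prod_{i=1}^k\Big\{\frac{r_i^{\,n_i-1}}{t_i}\prod_{j=1}^d\frac{(r_iv_{ij})^{t_i}}{\Gamma(t_i)}\Big\}\ \prod_{j=1}^d\frac{s_j^{\,t_0+\beta-1}}{\Gamma(t_0+\beta)} . \tag{5}$$

**Proposition 2.** *A version of the posterior given $w_1,\dots,w_n\in\mathbf S_d^\circ$ is obtained as follows. Draw $(t,r)$ from the density proportional to $F$. Given $(t,r)$, draw $a'$ from $\mathcal A(t_0,\beta,\gamma)$. Set*
$$H=\frac1d\sum_{i=1}^kr_i\,\delta_{v_i}+\mathcal H\big[(s_ja'_{j,m})_{j,m}\big]. \tag{6}$$

The unobserved part is therefore a rescaled member of the prior family. As with the Dirichlet process, the model is not dominated, so a version of the posterior has to be fixed. We always use (6), and write $\Pi_n$ and $\mathbb E_n$ for posterior probability and expectation.

**Proposition 3.** *Under (4), the function $F$ is log-concave on $\mathbb R^{2k}$, for every $d\ge2$ and every data set in $\mathbf S_d^\circ$.*

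This is not inherited from the prior, whose Dirichlet parameters are mostly far below one. It comes from a cancellation. The prior density of a column contains the factor $\prod_ja_{j,m}^{-1}$, which is proportional to $r^{-d}$ along a ray. Observing the direction of the column contributes $r^{d-1}$ from polar coordinates and one more $r$ from the probability of selecting that atom. The factors that remain have the form $a^t/\Gamma(t)$, which is log-concave in the pair $(t,a)$.

### 3.3. Model consistency

The extent to which the data contradict (1) is measured by the empirical likelihood type statistic
$$\Lambda=\max\Big\{\sum_{i=1}^n\log(\lambda\cdot w_i):\ \lambda\in[0,\infty)^d,\ \lambda\cdot u=1\Big\}.$$

**Proposition 4.** *Let $n\ge d$. For every bounded measurable $g$ and every $y\ge\Lambda+d\log n$,*
$$\Pi_n\Big(|Hg-P_ng|>C\Big\{\sqrt{\frac{y\,P_ng^2}{n}}+\frac{y\,\|g\|_\infty}{n}\Big\}\Big)\le e^{-y}. \tag{7}$$

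**Corollary 1.** *Let $H_0$ be an angular measure.*

*(a) Let $d$ be fixed. Along any sequence of data sets in $\mathbf S_d^\circ$ with $n\to\infty$ and $P_n\to H_0$ weakly, the posterior probability of every weak neighborhood of $H_0$ tends to one.*

*(b) Suppose that $H_0(\mathbf S_d^\circ)=1$, that the data are i.i.d. from $H_0$, and that $d^2\log n\le n$. With probability at least $1-2n^{-d}$,*
$$\Pi_n\Big(\sup_{x\ne0}\Big|\frac{\ell_H(x)}{\ell_{H_0}(x)}-1\Big|>Cd\sqrt{\frac{\log n}{n}}\Big)\le n^{-d}.$$

In (a), $H_0$ may be singular or charge any face of the simplex. The data may be serially dependent or standardized by ranks, provided that their empirical measure is consistent.

## 4. Hit-and-run algorithm and mixing time

One step of hit-and-run chooses a uniformly distributed direction in $\mathbb R^{2k}$. It then draws the next state from the restriction of $F$ to the line through the current state in that direction. This is a univariate log-concave density, and each evaluation of $F$ requires $O(nd)$ operations. There is no tuning parameter and no change of dimension. The chain is started uniformly on the box
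$$\mathcal B=\Big[\frac{\alpha}{4n},\frac{\alpha}{2n}\Big]^k\times\Big[\frac1{4n},\frac1{2n}\Big]^k\subset\Omega .$$

**Proposition 5.** *Let $A=d\,(n\log n+\max_{i,j}|\log v_{ij}|)$ and $0<\varepsilon<1/2$. Under (4), for every data set in $\mathbf S_d^\circ$, the law of the chain is within $\varepsilon$ in total variation of the posterior law of $(t,r)$ after*
$$C\,n^6d^2A^2\,\{A+\log(1/\varepsilon)\}^5$$
*steps.*

For data written with finitely many digits, the bound is polynomial in the length of the input.

A draw of $H$ is completed by simulating $a'$ directly. One may stop after $m$ shared columns and add the rest of each row to its private entry. This preserves (1) and displaces an expected mass of at most $\{\gamma/(1+\gamma)\}^m$.

## 5. Credible sets

### 5.1. Gaussian approximation of the posterior

Suppose that $\hat\Sigma=P_n(ww^\top)$ is invertible, which implies $n\ge d$. Put
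$$D=\max_j(\hat\Sigma^{-1})_{jj},\qquad \chi^2=n\,(P_nw-u)^\top\hat\Sigma^{-1}(P_nw-u),\qquad L=\chi^2+d\log n .$$
For a bounded measurable $g$, consider its least squares regression on $w$:
$$\hat b=\hat\Sigma^{-1}P_n(gw),\qquad \tilde g=g-\hat b\cdot w,\qquad \hat\sigma^2=P_n\tilde g^2 .$$
The coordinates of $w$ sum to one, so $P_n\tilde g=0$. The regression estimator of $Hg$ is
$$\hat g=\hat b\cdot u=P_ng-\hat b\cdot(P_nw-u). \tag{8}$$
For $d=2$, this is the estimator of de Carvalho et al. (2013). Below, $\mathrm{Wass}$ is the Wasserstein distance of order one between laws on $\mathbb R$, and $\mathcal L_n$ denotes a posterior law.

**Proposition 6.** *There is $c_0>0$, depending only on $(\alpha,\beta,\gamma)$, such that if $DL\le c_0n$, then for every bounded measurable $g$,*
$$\mathrm{Wass}\Big(\mathcal L_n\{\sqrt n\,(Hg-\hat g)\},\ N(0,\hat\sigma^2)\Big)\le C\,\|\tilde g\|_\infty\,\frac{\chi^2+d\log n}{\sqrt n}. \tag{9}$$
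*Conversely, let $g$ be the indicator of $\{e_1,\dots,e_d\}$. Whenever $\hat\Sigma$ is invertible, $\|\tilde g\|_\infty=1$ and the left side of (9) is at least $\dfrac{\beta-1}{1+\alpha+\beta}\,\dfrac{d}{\sqrt n}$.*

When $\chi^2=O(d\log n)$, the bound (9) is thus sharp up to the factor $\log n$. In particular, for this prior, $d=o(\sqrt n)$ is necessary for the approximation to hold uniformly over $\|\tilde g\|_\infty\le1$.

### 5.2. Frequentist coverage

Let $H_0$ be an angular measure such that $\Sigma_0=H_0(ww^\top)$ is invertible. Define $D_0$, $b_0$, $\tilde g_0$ and $\sigma_0^2$ as above, with $H_0$ in place of $P_n$. Scores of paths of angular measures through $H_0$ are orthogonal to $w$. Hence $\tilde g_0$ is the efficient influence function of $H\mapsto Hg$, and $\sigma_0^2$ is the efficiency bound for a sample of angles (Bickel et al., 1993).

**Corollary 2.** *Let the data be i.i.d. from $H_0$, with $H_0(\mathbf S_d^\circ)=1$. Allow $d$, $H_0$ and $g$ to depend on $n$. Suppose that $\Sigma_0$ is invertible, that $\sigma_0>0$, and that*
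$$\frac{\|\tilde g_0\|_\infty}{\sigma_0}\,\frac{d\log n}{\sqrt n}\to0,\qquad \frac{D_0\,d\log n}{n}\to0 . \tag{10}$$
*Then $\sqrt n(\hat g-H_0g)/\sigma_0$ converges in law to $N(0,1)$, and $\mathcal L_n\{\sqrt n(Hg-\hat g)/\sigma_0\}$ converges to $N(0,1)$ in probability. Equal-tailed credible intervals for $Hg$ therefore have the nominal asymptotic coverage and the efficient length.*

For example, let $H_0$ be a Dirichlet mixture with concentration parameters at most $\nu_{\max}$, as in the truncated model of Sabourin and Naveau (2014). A component with mean $\mu$ and concentration $\nu$ has second moment matrix $\{\mathrm{diag}(\mu)+\nu\mu\mu^\top\}/(\nu+1)$. By (1), it follows that $D_0\le d(\nu_{\max}+1)$. If $\nu_{\max}$ and $\|\tilde g_0\|_\infty/\sigma_0$ stay bounded, then (10) holds as soon as $d\log n=o(\sqrt n)$.

In applications, the angles above a finite threshold are drawn from a law that only approximates $H_0$. The next statement allows for this, and $H_0$ may charge the boundary. Write $\hat\ell(x)$ for the estimator (8) with $g=g_x$, and $\tilde g_{0,x}$ for the residual of $g_x$ under $H_0$.

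**Corollary 3.** *Let $d$ be fixed and $\Sigma_0$ invertible. For each $n$, let the data be i.i.d. from a law $P^{(n)}$ on $\mathbf S_d^\circ$. Suppose that $P^{(n)}\to H_0$ weakly and that*
$$\sqrt n\sup_{x\in[0,1]^d}|P^{(n)}g_x-\ell_{H_0}(x)|\to0 .$$
*Let $Z$ be the centered continuous Gaussian process with covariance $H_0(\tilde g_{0,x}\tilde g_{0,x'})$. Then, in $C([0,1]^d)$, the process $\sqrt n(\hat\ell-\ell_{H_0})$ converges in law to $Z$, and $\mathcal L_n\{\sqrt n(\ell_H-\hat\ell)\}$ converges in probability to the law of $Z$. If $Z$ is not identically zero, constant-width credible bands centered at $\hat\ell$ have the nominal asymptotic coverage.*

## 6. Discussion

The moment constraint is compatible with polynomial-time non-parametric Bayesian inference in every dimension. The proposed prior shares with the Dirichlet process its full support, explicit updating and efficient Gaussian limit, and it is coherent across sub-vectors.

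The results have several limits. They concern a new prior and do not bound the mixing time of reversible-jump samplers for Dirichlet mixtures. Posterior draws are discrete, which suffices for failure probabilities and other integrals. For display, each interior atom may be replaced by a Dirichlet law with the same mean, as in de Carvalho et al. (2013). This preserves (1), but the result is not a draw from a mixture posterior.

Propositions 2 to 6 apply to rank-standardized data. However, $\hat\sigma^2$ ignores the estimation of the margins, and no coverage is claimed in that case. Censored observations are not treated. Finally, the degree of the polynomial in Proposition 5 comes from crude estimates and a general theorem. Its practical counterpart has not been studied numerically.

## Appendix A. Prior and posterior distributions

*Proof of Proposition 1.* The rows sum to one, so (1) holds. They are i.i.d. given $(t_m)$, which gives the permutation invariance. By (3), setting some $x_j$ to zero amounts to deleting the corresponding rows. This proves the statement on sub-vectors.

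Let $H_0$ be an angular measure. Move the mass of each cell of a fine partition to its center of mass, then contract the simplex slightly towards $u$. Both operations preserve (1). We may thus assume that $H_0$ has finitely many atoms, all in $\mathbf S_d^\circ$. It is then given by positive columns $a_1^*,\dots,a_l^*$ summing to $(1,\dots,1)$.

Under the prior, $(a_1,\dots,a_l)$ has a positive density on the set of positive arrays with row sums below one. The closure of this set contains $(a^*_1,\dots,a^*_l)$. Near that point, the first $l$ atoms and weights are close to those of $H_0$, and the remaining mass is small. Every weak neighborhood of $H_0$ therefore has positive probability. □

*Proof of Proposition 2.* Two shared columns have a joint density, so their directions are almost surely distinct. Fix a partition of $\{1,\dots,n\}$ into blocks of sizes $n_1,\dots,n_k$. Let $E$ be the event that the sample lies in $\mathbf S_d^\circ$ and has exactly this pattern of ties. For measurable $\Phi\ge0$,
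$$\mathbb E\{\mathbf 1_E\,\Phi(v_{1:k},H)\}=\mathbb E\sum_{m_1,\dots,m_k}\ \prod_{i=1}^k\Big(\frac{\|a_{m_i}\|_1}{d}\Big)^{n_i}\,\Phi\Big(\Big(\frac{a_{m_i}}{\|a_{m_i}\|_1}\Big)_{i\le k},H\Big), \tag{A.1}$$
where the sum is over distinct positive indices.

The stick-breaking law is invariant under size-biased permutation (see Pitman, 1996). Its first $k$ terms have density proportional to
$$t_0^{\gamma-1}\prod_{i=1}^k(\alpha-t_1-\dots-t_{i-1})^{-1}.$$
The later terms, divided by $t_0$, form an independent stick-breaking sequence of total mass one. Size-biased sampling selects $k$ given terms with values $t_1,\dots,t_k$, in that order, with probability $\prod_it_i/(\alpha-t_1-\dots-t_{i-1})$.

Dividing the density by this probability shows that the expected sum over distinct indices is an integral against a constant multiple of $t_0^{\gamma-1}\prod_it_i^{-1}\,dt$. In this integral, the unselected terms are, up to order, a stick-breaking sequence of total mass $t_0$.

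In row $j$, the selected entries and their complement $s_j$ are Dirichlet with parameters $(t_1,\dots,t_k,t_0+\beta)$. The other entries, divided by $s_j$, are independent of them and Dirichlet with the remaining parameters. Up to the order of the columns, they form an array $a'$ with law $\mathcal A(t_0,\beta,\gamma)$.

Write the $i$th selected column as $r_iv_i$. The Jacobian is $r_i^{d-1}$, and $H$ takes the form (6). The total power of $r_i$ is
$$d(t_i-1)+(d-1)+n_i=dt_i+n_i-1 .$$
Thus (A.1) is a constant multiple of
$$\int\prod_{i,j}v_{ij}^{-1}\Big\{\int_\Omega F(t,r)\ \mathbb E_{a'}\Phi(v_{1:k},H)\,dt\,dr\Big\}\,dv_{1:k}.$$
For every $v_{1:k}$, the function $F$ is positive and bounded on $\Omega$ (see Appendix C). Normalizing the inner integral gives the conditional law. □

*Proof of Proposition 3.* Put $c=t_0+\beta-1$. This is an affine function of $t$, and $c\ge\beta-1>0$. On $\Omega$,
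$$\log F=(\gamma-1)\log t_0+\sum_i(n_i-1)\log r_i+\sum_{i,j}t_i\log\frac{r_iv_{ij}}{t_i}+\sum_jc\log\frac{s_j}{c}+G(t),$$
where $G(t)=\sum_iG_1(t_i)+d\,G_2(c)$ and
$$G_1(x)=d\{x\log x-\log\Gamma(x)\}-\log x,\qquad G_2(x)=x\log x-\log\Gamma(x+1).$$
The map $(x,y)\mapsto x\log(y/x)$ is concave on $(0,\infty)^2$, and $\gamma\ge1$. It remains to show that $G$ is concave.

Let $\psi'=(\log\Gamma)''$ and $J(x)=\psi'(x)-1/x-1/(2x^2)$. The relation $\psi'(x)-\psi'(x+1)=x^{-2}$ gives
$$J(x)-J(x+1)=\frac1{2x^2(x+1)^2}.$$
Since $J$ vanishes at infinity, $J(x)\ge1/\{2x^2(x+1)^2\}$. For $0<x<\alpha$ and $d\ge2$, we obtain
$$G_1''(x)=\frac{1-d/2}{x^2}-dJ(x)\le-\frac{d}{2(1+\alpha)^2x^2}.$$
Similarly,
$$G_2''(c)=\frac1{2c^2}-J(c)\le\frac1{2(\beta-1)^2}.$$

For $\theta\in\mathbb R^k$, the Cauchy–Schwarz inequality gives $(\sum_i\theta_i)^2\le\alpha^2\sum_i\theta_i^2/t_i^2$. Consequently
$$\theta^\top\nabla^2G(t)\,\theta\le\frac d2\Big\{\frac{\alpha^2}{(\beta-1)^2}-\frac1{(1+\alpha)^2}\Big\}\sum_i\frac{\theta_i^2}{t_i^2},$$
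which is non-positive by (4). □

## Appendix B. Concentration of the posterior

The following notation is also used in Appendix D. Append the vertices to the data by setting $v_{k+j}=e_j$ and $n_{k+j}=0$. For $i\le k$ and $j\le d$, let
$$p_i=r_i/d,\qquad p_{k+j}=s_j/d,\qquad \kappa_i=n_i+dt_i,\qquad \kappa_{k+j}=t_0+\beta .$$
The index $m$ now runs from $1$ to $k+d$. We have $\kappa_m\ge\max(1,n_m)$ and
$$\sum_mp_mv_m=u,\qquad K:=\sum_m\kappa_m=n+(\alpha+\beta)d .$$
By (5), the posterior density of $p_{1:k}$ given $t$ is
$$Z_t^{-1}\prod_m\frac{p_m^{\kappa_m-1}}{\Gamma(\kappa_m)} \tag{B.1}$$
on the polytope where all the $p_m$ are positive. Here $Z_t$ is the normalizing constant.

Set $\bar H=\sum_mp_m\delta_{v_m}$, which is an angular measure, and $q=\sum_jp_{k+j}$. Both $H$ and $\bar H$ equal $\sum_{i\le k}p_i\delta_{v_i}$ plus a positive measure of mass $q$.

**Lemma 1.** *Let $n\ge d$. Let $Q_t$ be the law of $k$ independent Gamma variables with shapes $\kappa_1,\dots,\kappa_k$ and rate $K$. The density of (B.1) with respect to $Q_t$ is at most $\exp(\Lambda+Cd\log n-Kq)$.*

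*Proof.* Consider the function
$$\lambda\mapsto\sum_m\kappa_m\log(\lambda\cdot v_m)-K\lambda\cdot u$$
on $(0,\infty)^d$. It tends to $-\infty$ at infinity. It also does so at the boundary, because the vertices are among the $v_m$. At a maximizer $\lambda$,
$$\sum_m\frac{\kappa_mv_m}{K\lambda\cdot v_m}=u .$$
Taking the scalar product with $\lambda$ gives $\lambda\cdot u=1$. In particular $\lambda\cdot v_m\le d$ for all $m$.

Let $X_m$ be independent Gamma variables with shapes $\kappa_m$ and rates $K\lambda\cdot v_m$. The vector $Y=\sum_mX_mv_m$ has mean $u$. The change of variables from $(X_m)$ to $(X_{1:k},Y)$ has unit Jacobian, so the density $\varphi$ of $Y$ satisfies
$$\varphi(u)=Z_t\,e^{-K}K^K\prod_m(\lambda\cdot v_m)^{\kappa_m}\le Z_t\,e^{-K}K^K\,e^{\Lambda}\,d^{(\alpha+\beta)d}.$$

Since all $\kappa_m\ge1$, Prékopa's theorem shows that $\varphi$ is log-concave. By Jensen's inequality, $-\log\varphi(u)$ is at most the entropy of $Y$, which is at most the sum of the entropies of its coordinates. A positive variable with mean $1/d$ has entropy at most $\log(e/d)\le1$. Hence $\varphi(u)\ge e^{-d}$, and
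$$Z_t^{-1}\le e^{d+\Lambda-K}K^Kd^{(\alpha+\beta)d}.$$

As $\sum_{i\le k}p_i=1-q$, the density in the statement equals
$$Z_t^{-1}\,K^{-\sum_{i\le k}\kappa_i}\,e^{K(1-q)}\prod_j\frac{p_{k+j}^{\,t_0+\beta-1}}{\Gamma(t_0+\beta)} .$$
The last product is at most $2^d$, and $K-\sum_{i\le k}\kappa_i\le(\alpha+\beta)d$. The density is thus at most $(2e)^d(dK)^{(\alpha+\beta)d}e^{\Lambda-Kq}$. The claim follows from $dK\le Cn^2$. □

*Proof of Proposition 4.* Work given $t$, and write $B=\|g\|_\infty$. By Lemma 1, the density with respect to $Q_t$ is at most $\exp(C_1y-Kq)$ for a constant $C_1\ge1$. Put $y'=(C_1+2)y$. Then
$$\Pi_n(q>y'/K\mid t)\le e^{-2y}. \tag{B.2}$$

Under $Q_t$, the variable $\sum_{i\le k}(p_i-\kappa_i/K)g(v_i)$ has log-Laplace transform at most $V\theta^2/\{2(1-|\theta|B/K)\}$ for $|\theta|B<K$, where
$$V=K^{-2}\sum_{i\le k}\kappa_ig(v_i)^2\le\frac{P_ng^2}{n}+\frac{\alpha dB^2}{n^2}.$$
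By Bernstein's inequality, its absolute value exceeds $\sqrt{2Vy'}+By'/K$ with $Q_t$-probability at most $2e^{-y'}$. The posterior probability of this event is therefore at most $2e^{-2y}$.

The centering term satisfies
$$\Big|K^{-1}\sum_{i\le k}\kappa_ig(v_i)-P_ng\Big|\le\frac{2(\alpha+\beta)dB}{n},$$
and $Hg$ differs from $\sum_{i\le k}p_ig(v_i)$ by at most $Bq$. Since $y\ge d\log2\ge\log4$, we have $d\le2y$ and $3e^{-2y}\le e^{-y}$. This proves (7). The same argument proves (7) for $\bar H$. □

**Lemma 2.** *(i) One has $0\le\Lambda\le n\log\{d\max_j(P_nw)_j\}$.*

*(ii) For i.i.d. data from an angular measure, $\mathbb P(\Lambda>3d\log n)\le n^{-d}$.*

*(iii) If $\hat\Sigma$ is invertible and $D\chi^2\le n/16$, then $\Lambda\le\chi^2$.*

*Proof.* (i) Take $\lambda=(1,\dots,1)$ for the lower bound. The upper bound follows from Jensen's inequality and $\sum_j\lambda_j=d$.

(ii) We use the argument of Cover and Ordentlich (1996). The product $\prod_i(\lambda\cdot w_i)$ is a homogeneous polynomial of degree $n$ in $\lambda/d\in\mathbf S_d$, with non-negative coefficients. On $\mathbf S_d$, a monomial is at most the inverse of its multinomial coefficient. Its average under the uniform law is that inverse divided by $\binom{n+d-1}{d-1}$.

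So $e^\Lambda$ is at most $\binom{n+d-1}{d-1}$ times the average of the product. For each $\lambda$, the product has expectation $(\lambda\cdot u)^n=1$. Thus $\mathbb Ee^\Lambda\le(n+1)^{d-1}\le n^{2d}$, and Markov's inequality applies.

(iii) This is the usual empirical likelihood expansion (Owen, 2001). Write $\lambda=(1,\dots,1)+\eta$ with $\eta\cdot u=0$, and let $\varrho^2=\eta^\top\hat\Sigma\eta$. By convexity, $w^\top\hat\Sigma^{-1}w\le D$ on $\mathbf S_d$, so that $|\eta\cdot w|\le\varrho\sqrt D$. The inequality $\log(1+x)\le x-x^2/\{2(1+|x|)\}$ gives
$$P_n\log(\lambda\cdot w)\le\frac{\varrho\chi}{\sqrt n}-\frac{\varrho^2}{2(1+\varrho\sqrt D)} .$$
If $\varrho\sqrt D\ge1$, the right side is at most $\varrho\{\chi/\sqrt n-1/(4\sqrt D)\}\le0$. Otherwise it is at most $\varrho\chi/\sqrt n-\varrho^2/4\le\chi^2/n$. □

*Proof of Corollary 1.* (a) Lemma 2(i) gives $\Lambda=o(n)$. Apply (7) with $y=\varepsilon n$, for small $\varepsilon$, to the finitely many continuous functions defining a basic neighborhood.

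(b) Let $\eta=d\sqrt{\log n/n}\le1$ and $y=5d\log n$. By homogeneity, we may assume $\max_jx_j=1$. Then $\ell_{H_0}(x)\ge1$, $0\le g_x\le d$ and $g_x^2\le dg_x$. Rounding the coordinates of $x$ down to multiples of $1/n$ changes any stable tail dependence function by at most $d/n\le\eta$. It is thus enough to consider at most $n^{2d}$ grid points.

By Bernstein's inequality at level $y$ and a union bound, with probability at least $1-n^{-d}$,
$$|P_ng_x-\ell_{H_0}(x)|\le C\eta\,\ell_{H_0}(x)$$
at all grid points. On this event $P_ng_x^2\le Cd\,\ell_{H_0}(x)$. If also $\Lambda\le3d\log n$, then (7) gives $|Hg_x-P_ng_x|\le C\eta\,\ell_{H_0}(x)$ at all grid points, outside a set of posterior probability at most $n^{2d}e^{-y}\le n^{-d}$. Lemma 2(ii) completes the proof. □

## Appendix C. Mixing time of the algorithm

We use the following consequence of Theorem 1.1 of Lovász and Vempala (2006).

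**Theorem 1** (Lovász and Vempala, 2006). *Let $\pi$ be a probability on $\mathbb R^N$ with density proportional to a log-concave function $F$. Suppose that:*

- *every set $\{F\ge c\}$ of probability at least $1/8$ contains a ball of radius $\varrho$;*
- *the mean squared distance to the mean of $\pi$ is at most $R^2$, where $R\ge\varrho$;*
- *the initial law has density at most $M$ with respect to $\pi$.*

*Then, for $0<\varepsilon<1/2$, hit-and-run is within $\varepsilon$ of $\pi$ in total variation after $C_*(NR/\varrho)^2\log^5\{MNR/(\varrho\varepsilon)\}$ steps, where $C_*$ is an absolute constant.*

*Proof of Proposition 5.* Here $N=2k\le2n$. On $\Omega$ we have $\sum_it_i<\alpha$ and $\sum_ir_i<d$, so we may take $R=Cd$.

*Bounds on $F$.* On $\Omega$, the quantities $r_iv_{ij}$ and $s_j$ are at most one, and
$$t_i^{-1}\Gamma(t_i)^{-d}=t_i^{d-1}\Gamma(1+t_i)^{-d}\le C^d .$$
Hence $F^*:=\sup F\le e^{Cnd}$. On $\mathcal B$, we have $t_0\ge\alpha/2$, $s_j\ge1/2$, $t_i\ge\alpha/(4n)$ and $r_i\ge1/(4n)$. Together with $\sum_it_i\le\alpha$, this gives $F\ge e^{-CA}$ there. Thus $F\ge e^{-A'}F^*$ on $\mathcal B$, with $A'=CA\ge1$.

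*Initial law.* Its density with respect to the target is at most
$$e^{A'}\,\frac{\mathrm{vol}(\Omega)}{\mathrm{vol}(\mathcal B)}\le e^{A'}(16n^2d)^k\le e^{CA}.$$

*Level sets.* The box $\mathcal B$ contains a ball of radius $1/(Cn)$. Contract this ball by the factor $1/(2A')$ towards a point where $F\ge e^{-1/2}F^*$. By log-concavity, the image lies in $\mathcal C_1=\{F\ge F^*/e\}$. The inradius of $\mathcal C_1$ is therefore at least $1/(CnA)$.

Let $\mathcal C$ be a level set of probability at least $1/8$. Either $\mathcal C\supset\mathcal C_1$, or $\mathcal C\subset\mathcal C_1$. In the second case,
$$F^*\,\mathrm{vol}(\mathcal C)\ge\frac18\int F\ge\frac{F^*\,\mathrm{vol}(\mathcal C_1)}{8e}.$$
The inradius of a convex body in $\mathbb R^N$ lies between its ratio of volume to surface area and $N$ times that ratio. Moreover, surface area increases under inclusion of convex bodies. So the inradius of $\mathcal C$ is at least that of $\mathcal C_1$ divided by $8eN$.

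In both cases we may take $\varrho=1/(Cn^2A)$. Proposition 3 and Theorem 1 give the result. □

## Appendix D. Gaussian approximation and coverage

### Appendix D.1. Integration by parts under the constraint

Fix a bounded $g$ and regress it on $w$ under the random measure $\bar H$:
$$S=\bar H(ww^\top),\qquad b=S^{-1}\bar H(gw),\qquad \zeta_m=g(v_m)-b\cdot v_m .$$
The matrix $S$ is invertible because $\bar H$ charges all the vertices. Put
$$\tau^2=\sum_mp_m\zeta_m^2,\qquad h_m=p_m\,v_m^\top S^{-1}v_m .$$
Then $h_m\ge0$ and $\sum_mh_m=d$. The normal equations and Pythagoras' identity give
$$\sum_mp_m\zeta_mv_m=0,\qquad b\cdot u=\bar Hg,\qquad \tau^2+\bar H\{(b\cdot w)^2\}=\bar Hg^2 . \tag{D.1}$$

**Lemma 3.** *For every $t$ and every continuously differentiable $f$,*
$$\mathbb E_n\Big\{\tau^2f'(\bar Hg)+f(\bar Hg)\sum_m(\kappa_m-h_m)\zeta_m\ \Big|\ t\Big\}=0. \tag{D.2}$$
*Moreover,*
$$\sum_{j=1}^d\mathbb E_n(p_{k+j}^{-1}\mid t)=\frac{d(K-d)}{t_0+\beta-1}. \tag{D.3}$$

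*Proof.* The formulas for $S$, $b$ and $\zeta$ make sense for every $p\in(0,\infty)^{k+d}$. Consider the vector field $\xi_m(p)=p_m\zeta_m$. By the normal equations, it takes its values in the subspace $\{\xi:\sum_m\xi_mv_m=0\}$, which is the direction of the polytope carrying (B.1). Its derivative has range in the same subspace. Its divergence within the polytope therefore equals its divergence in $\mathbb R^{k+d}$.

Differentiating $Sb=\sum_mp_mg(v_m)v_m$ gives $\partial b/\partial p_m=\zeta_mS^{-1}v_m$. Hence
$$\mathrm{div}\,\xi=\sum_m(1-h_m)\zeta_m .$$
Along $\xi$, the logarithm of (B.1) has derivative $\sum_m(\kappa_m-1)\zeta_m$, and $\bar Hg$ has derivative $\tau^2$. The integrand of (D.2), multiplied by the density, is thus the divergence of the product of $\xi$, $f(\bar Hg)$ and the density.

Apply the divergence theorem on $\{\min_mp_m>\eta\}$. By (D.1), $|\zeta_m|\le\|g\|_\infty p_m^{-1/2}$, which is integrable on the polytope. On the facet $\{p_m=\eta\}$, the normal component of $\xi$ is a fixed multiple of $\xi_m=O(\sqrt\eta)$. The density is bounded, so the boundary term vanishes as $\eta\to0$. This proves (D.2).

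For (D.3), use the radial field $p_{1:k}$ in the coordinates $p_{1:k}$, and let $c=t_0+\beta-1>0$. The field is tangent to the facets $\{p_i=0\}$, $i\le k$, and the density vanishes on the other facets. The divergence theorem gives
$$\sum_{i\le k}\kappa_i=c\sum_j\mathbb E_n\Big(\frac{1/d-p_{k+j}}{p_{k+j}}\ \Big|\ t\Big).$$
Since $\sum_{i\le k}\kappa_i+cd=K-d$, this is (D.3). □

### Appendix D.2. Proof of Proposition 6

Every angular measure satisfies $Hg-\hat g=H\tilde g$. If $\tilde g=0$, there is nothing to prove. Otherwise, replace $g$ by $\tilde g$ and rescale, so that
$$\|g\|_\infty=1,\qquad P_n(gw)=0,\qquad P_ng=\hat g=0 .$$
Put $T=\sqrt n\,\bar Hg$.

*Stein's equation.* By (D.1),
$$\sum_mn_m\zeta_m=-n\,b\cdot P_nw=-n\bar Hg-n\,b\cdot(P_nw-u).$$
Apply (D.2) to $f(\sqrt n\,\cdot)$ and integrate over $t$. This gives
$$\mathbb E_n\{\tau^2f'(T)-Tf(T)\}=\mathbb E_n\{f(T)\Delta\},$$
where
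$$\Delta=\sqrt n\,b\cdot(P_nw-u)-\frac1{\sqrt n}\sum_m(\kappa_m-n_m-h_m)\zeta_m .$$
Note that $\sum_m|\kappa_m-n_m-h_m|\le(\alpha+\beta+1)d$.

Let $\sigma=\max(\hat\sigma,n^{-1/2})$. For a 1-Lipschitz function $\phi$, the equation
$$\sigma^2f'(x)-xf(x)=\phi(x)-\int\phi\,dN(0,\sigma^2)$$
has a continuously differentiable solution with $|f|\le2$ and $|f'|\le1/\sigma$ (Chen et al., 2011, Lemma 2.4, after rescaling). Consequently
$$\mathrm{Wass}\big(\mathcal L_n(T),N(0,\hat\sigma^2)\big)\le\frac{\mathbb E_n|\tau^2-\sigma^2|}{\sigma}+2\,\mathbb E_n|\Delta|+\frac1{\sqrt n}. \tag{D.4}$$

*A likely event.* Take $c_0\le1/16$, so that $\Lambda\le\chi^2$ by Lemma 2(iii). Let $z=\hat\Sigma^{-1/2}w$. Then $P_n(zz^\top)=I$ and $|z|^2\le D$ on $\mathbf S_d$.

Take a $1/4$-net of the unit sphere of $\mathbb R^d$ with at most $9^d$ points. Apply (7) for $\bar H$, with $y=10L$, to $g^2$ and to the functions $(\theta\cdot z)^2$ and $g\,\theta\cdot z$, for $\theta$ in the net. Their squared $L^2(P_n)$ norms are at most $\hat\sigma^2$, $D$ and $1$ respectively. Their suprema are at most $1$, $D$ and $\sqrt D$.

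Use also (B.2), and choose $c_0$ small enough. We obtain an event $\mathcal E$ with $\Pi_n(\mathcal E^c)\le(2\cdot9^d+2)e^{-10L}\le n^{-10}$, on which
$$\bar H(zz^\top)\succeq\tfrac12I,\qquad |\bar H(gz)|\le C\sqrt{L/n},\qquad q\le CL/n,$$
and
$$|\bar Hg^2-\hat\sigma^2|\le C\big(\hat\sigma\sqrt{L/n}+L/n\big).$$

*Bounds on $\mathcal E$.* Write $b\cdot w=b'\cdot z$, where $b'=\{\bar H(zz^\top)\}^{-1}\bar H(gz)$. Then $|b'|\le C\sqrt{L/n}$, so that $|\zeta_m|\le1+C\sqrt{DL/n}\le C$. It follows that
$$|\Delta|\le|b'|\,\chi+\frac{Cd}{\sqrt n}\le\frac{CL}{\sqrt n}.$$
Next, $\tau^2=\bar Hg^2-b'\cdot\bar H(gz)$ and $|\sigma^2-\hat\sigma^2|\le1/n$. Since $L\ge1$ and $\sigma\ge n^{-1/2}$,
$$\frac{|\tau^2-\sigma^2|}{\sigma}\le C\Big(\sqrt{\frac Ln}+\frac L{n\sigma}\Big)\le\frac{CL}{\sqrt n}.$$

*Bounds outside $\mathcal E$.* We always have $|\tau^2-\sigma^2|/\sigma\le\sqrt n$ and, as $d\le n$,
$$|\Delta|\le C\sqrt n\,\big(1+\max_j|b_j|\big).$$
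By (D.1), $p_{k+j}b_j^2\le1$. So (D.3) gives $\mathbb E_n\max_jb_j^2\le Cn^2$. By the Cauchy–Schwarz inequality, $\mathcal E^c$ contributes at most $Cn^{-7/2}$ to (D.4).

This proves (9) with $\bar H$ in place of $H$. Finally,
$$\sqrt n\,\mathbb E_n|Hg-\bar Hg|\le2\sqrt n\,\mathbb E_nq\le CL/\sqrt n,$$
which proves (9).

*The lower bound.* Let $g$ be the indicator of the vertices. It vanishes on the data, so $\hat b=0$, $\hat g=0$ and $\hat\sigma=0$. The distance in (9) is then $\sqrt n\,\mathbb E_n(Hg)$. By (6), $Hg=\sum_jp_{k+j}a'_{j,0}$, and $a'_{j,0}$ has conditional mean $\beta/(\beta+t_0)$.

Jensen's inequality and (D.3) give $\mathbb E_n(q\mid t)\ge d(t_0+\beta-1)/K$. Hence
$$\mathbb E_n(Hg\mid t)\ge\frac{\beta(t_0+\beta-1)}{t_0+\beta}\,\frac dK\ge\frac{(\beta-1)d}{(1+\alpha+\beta)n}. \qquad\square$$

### Appendix D.3. Proofs of the coverage statements

*Proof of Corollary 2.* Replace $g$ by $\tilde g_0/\sigma_0$. Then $H_0(gw)=0$, $H_0g=0$ and $H_0g^2=1$. Put $B=\|g\|_\infty$ and $z=\Sigma_0^{-1/2}w$, so that $|z|^2\le D_0$ and $H_0|z|^2=d$. With $\|\cdot\|_F$ the Frobenius norm, second moment calculations give
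$$\mathbb E\|P_n(zz^\top)-I\|_F^2\le\frac{dD_0}{n},\qquad \mathbb E|P_nz-H_0z|^2\le\frac dn,\qquad \mathbb E|P_n(gz)|^2\le\frac{B^2d}{n}.$$

By (10), $\Sigma_0/2\preceq\hat\Sigma\preceq2\Sigma_0$ with probability tending to one. On that event $D\le2D_0$. We also obtain
$$\chi^2=O_P(d),\qquad |\Sigma_0^{1/2}\hat b|=O_P\big(B\sqrt{d/n}\big).$$
It follows that $DL=o_P(n)$ and $\|\tilde g\|_\infty=O_P(B)$, and that
$$\hat g=P_ng+O_P(Bd/n),\qquad \hat\sigma^2=P_ng^2+O_P(B^2d/n).$$

Since $Bd=o(\sqrt n)$, Lindeberg's theorem shows that $\sqrt n\,\hat g$ converges in law to $N(0,1)$. The variance of $P_ng^2$ is at most $B^2/n$, so $\hat\sigma\to1$ in probability. The right side of (9) is $O_P(Bd\log n/\sqrt n)=o_P(1)$. The posterior quantiles of $\sqrt n(Hg-\hat g)$ thus converge in probability to the standard normal ones, which gives the coverage and the length. □

*Proof of Corollary 3.* We have $\|g_x-g_{x'}\|_\infty\le d\max_j|x_j-x'_j|$. By Hoeffding's inequality, the process $\sqrt n(P_n-P^{(n)})g_x$ has uniformly sub-Gaussian increments, so it is tight in $C([0,1]^d)$. Its covariance converges because $P^{(n)}\to H_0$ weakly. Lindeberg's theorem and the bias condition show that $\sqrt n(P_n-H_0)g_x$ converges to the $H_0$-Brownian bridge indexed by the $g_x$.

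These functions include $g_{e_j}=dw_j$. Moreover, $\hat\Sigma\to\Sigma_0$ and $P_n(g_xw)\to H_0(g_xw)$ in probability, the latter uniformly in $x$. The first assertion now follows from (8). We also obtain $D=O_P(1)$ and $\chi^2=O_P(1)$.

The maps $g\mapsto\hat g$ and $g\mapsto\tilde g$ are linear, and $\|\tilde g\|_\infty\le(1+\sqrt D)\|g\|_\infty$. Applying (9) to linear combinations of the $g_x$ gives convergence of the finite-dimensional posterior laws.

For tightness, put $T(x)=\sqrt n\{\bar Hg_x-\hat\ell(x)\}$. Consider the event where $DL\le c_0n$ and $L\le\sqrt n$, whose probability tends to one. On it, (9) for $\bar H$ gives
$$\mathbb E_n|T(x)-T(x')|\le Cd\,(1+\sqrt D)\max_j|x_j-x'_j| .$$
This increment is an affine function of $(t,r)$, so its posterior law is log-concave by Proposition 3. For such a variable, the $L^m$ norm is at most an absolute constant times $m$ times the $L^1$ norm (Borell, 1974). Kolmogorov's criterion with $m>d$, together with $T(0)=0$, gives tightness, uniformly over those data sets for which $D$ is also bounded by a given constant. Furthermore,
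$$\mathbb E_n\sup_{x\in[0,1]^d}\sqrt n\,|Hg_x-\bar Hg_x|\le d\sqrt n\,\mathbb E_nq=o_P(1).$$
This proves the second assertion.

If $Z$ is not identically zero, the distribution function of $\sup_x|Z(x)|$ is continuous and strictly increasing on $[0,\infty)$, as for the norm of any non-zero centered Gaussian element of a separable Banach space. The half-width of the credible band, multiplied by $\sqrt n$, thus converges in probability to the corresponding quantile. Coverage follows from the first assertion. □
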